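# Four spare hidden units force the logarithm of the VC-bound under every continuous distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the worst case learning curve of a multilayer perceptron (MLP) with threshold units can be lowered by a choice of input distribution. Suppose the network has $n$ inputs and one hidden layer, with $s\ge4$ more units than the target needs. We prove that the worst hypothesis consistent with $m=\alpha ns$ examples, $\alpha\ge1$, has expected error at least $c(1+\ln\alpha)/\alpha$. The constant $c>0$ is absolute, and the only assumption on the distribution is that hyperplanes have measure zero. Hence the curve found by Kowalczyk and Ferrá for a constant target and specially designed inputs is optimal up to a constant factor, in every dimension and at every width from four upwards. With two spare units we prove a corresponding lower bound on the gap between training and generalisation errors.

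## 1 Introduction

For a class of VC-dimension $d$, VC-theory bounds the error of all hypotheses consistent with $m\ge2d$ examples by $O((d/m)\ln(m/d))$ [6, 18]. For an MLP with $n$ inputs, $H$ threshold units in the first hidden layer and $w=nH$ connections to that layer, $d$ can be of order $w\ln H$ [14, 16]. The bound then contains two logarithms. Kowalczyk and Ferrá [12] removed the factor $\ln H$ by concentrating the inputs near a polynomial curve. For a constant target, $m=\alpha w$, $\alpha>1$ and $w\to\infty$, they obtained the worst case learning curve

$$\frac{1+\ln(2\alpha)}{2\alpha}.\tag{1}$$

Can a better distribution remove the second logarithm too? For a single unit without bias, any centred log-concave distribution does so [5]. The lower bounds known to us which contain this logarithm rely on a chosen hard distribution, both for general classes [3, 10] and for halfspaces [11, 19]. They leave the easiest distribution unconstrained.

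We show that the answer is "no" once the network has four spare hidden units. For a constant target, $H\ge4$, $m\ge w$ and **every** distribution vanishing on hyperplanes, the learning curve is at least

$$c\,\frac wm\Big(1+\ln\frac mw\Big).$$

One hidden layer is enough, and the distribution may be designed with knowledge of $n$, $H$ and $m$. Moreover, if $m\ge nH^2$, every such distribution is as hard for this network as the hardest one, up to an absolute constant (Theorem 2 and Corollary 3). The closest recent result is that of Kontorovich and Larsen [11]. They construct distributions on which halfspaces attain the VC-bounds, both for consistent hypotheses and for hypotheses of small error. We obtain lower bounds of the same orders for all distributions vanishing on hyperplanes, using four and two spare units respectively.

The difficulty lies in the dependence on $n$. Projecting the inputs onto a line loses a factor of about $n$. The counting function is not enough either, since a network can change the labels of $n$ given points on a set of negligible measure. We construct small disagreement regions between two units, a fixed fraction of whose *measure* is as hard to locate as $n/2$ random points. Section 2 turns this property into lower bounds, and Section 3 establishes it.

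## 2 Outline of the formalism

A learning system consists of a probability space $(X,\mu)$, a class $\mathcal H$ of binary functions and a target $t\in\mathcal H$. Write $\epsilon_h=\mu(h\ne t)$, and let $\epsilon_{h,\vec x}$ be the fraction of errors of $h$ on a sample $\vec x\sim\mu^m$. We consider

$$\epsilon_0^{wc}(m)=\mathbf E\sup\{\epsilon_h:\ h\in\mathcal H,\ \epsilon_{h,\vec x}=0\},$$

$$\Delta_\varepsilon(m)=\mathbf E\sup\{\epsilon_h-\epsilon_{h,\vec x}:\ h\in\mathcal H,\ \epsilon_h\le\varepsilon\}.$$

The first is the learning curve of [12] for consistent learning. It is non-increasing in $m$.

### 2.1 Information inequalities

We write $I$ for mutual information and $\mathrm{KL}$ for relative entropy.¹ Besides the chain rule and data processing, we use two standard facts. For any fixed probability distribution $\nu$,

$$I(\Theta;W)\le\mathbf E\,\mathrm{KL}\big(\mathrm{law}(W\mid\Theta)\,\|\,\nu\big).\tag{2}$$

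For bounded $\phi$, the Donsker–Varadhan inequality says

$$\mathbf E_\xi\phi\le \mathrm{KL}(\xi\|\nu)+\ln\mathbf E_\nu e^\phi.\tag{3}$$

A *replica of $\Theta$ given $W$* is a draw $\Theta'$ from the conditional law of $\Theta$ given $W$, made with fresh randomness. Thus $(\Theta',W)$ has the law of $(\Theta,W)$, and given $W$ the replica is independent of everything constructed earlier.

### 2.2 Spread classes

Let $k\ge1$ be an integer and $0<\gamma\le1$. A class $\mathcal G=-\mathcal G$ of functions $X\to\{-1,0,1\}$ is *$(k,\gamma)$-spread* if for each $0<\beta\le1/2$ there is a random pair $\Theta=(g,\omega)$ with the following properties. The function $g$ belongs to $\mathcal G$, the measure $\omega$ is carried by $D=\{g\ne0\}$, and:

- **(S1)** $\mu(D)\le\beta$ and $\gamma\beta\,\omega\le\mu$;
- **(S2)** $\mathbf E\,\omega(D)\ge\gamma$;
- **(S3)** $\mathbf E\,e^{\eta k\omega(B)}\le\exp(ke^\eta\mu(B))$ for every fixed set $B$ and every $\eta\ge0$.

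Suppose a set $B$ is determined by a random element $W$, coupled with $\Theta$ in any way, and $\mu(B)\le b<1$. Apply (3) to the joint law of $(\Theta,W)$ and the product of its marginals, with $\phi=k\ln(1/b)\,\omega(B)$. By (S3),

$$\mathbf E\,\omega(B)\le\frac{1+I(\Theta;W)/k}{\ln(1/b)}.\tag{4}$$

For an integer valued function $G$, let $t_G$ equal $1$ where $G>0$, $0$ where $G<0$, and $t$ where $G=0$. The error sets of $t_G$ and $t_{-G}$ partition $\{G\neq0\}$.

**Theorem 1.** *Let $\mathcal G$ be $(k,\gamma)$-spread, let $r\ge1$ be an integer and put $a=m/(rk)$. The following hold with $c,\varepsilon_0>0$ depending only on $\gamma$.*

*(a) If $\mathcal H$ contains $t_G$ for every sum $G$ of $2r$ members of $\mathcal G$, and $a\ge1$, then $\epsilon_0^{wc}(m)\ge c(1+\ln a)/a$.*

*(b) If $\mathcal H$ contains $t_G$ for every sum $G$ of $r$ members of $\mathcal G$, $0<\varepsilon\le\varepsilon_0$ and $a\ge\varepsilon^{-1}\ln(1/\varepsilon)$, then $\Delta_\varepsilon(m)\ge c\sqrt{\varepsilon\ln(1/\varepsilon)/a}$.*

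We plant a hole in the sample and draw a replica, as in the proof by Mossel, Niles-Weed, Sun and Zadik [15] of the spread lemma of [1]. Here only part of $D$ is spread, so the replica may still contain many sample points. In (a) we cancel these with a second replica.

**Proof of (a).** By monotonicity in $m$ it suffices to treat $\ln a\ge8/\gamma$. Take

$$\beta=\frac{\gamma k\ln a}{32m},\qquad\text{so that}\qquad 2r\beta=\frac{\gamma\ln a}{16a}\le a^{-1/2}.$$

Draw $\Theta^0=(g^0,\omega^0)$ independently of $\vec x$. Form $\vec z$ by replacing each $x_i\in D^0$ with a fresh point from $\mu(\cdot\mid X\setminus D^0)$. Given $\Theta^0$, the $z_i$ are independent with this conditional law. By (2),

$$I(\Theta^0;\vec z)\le-m\ln(1-\beta)\le2m\beta.$$

Let $\Theta^1$ be a replica of $\Theta^0$ given $\vec z$. Then $g^1$ vanishes on $\vec z$. The pattern $\sigma=(g^1(x_i))_{i\le m}$ is therefore zero outside the positions where $x_i\ne z_i$. The expected number of these positions is at most $m\beta$, so the entropy of $\sigma$ given $(\vec x,\vec z)$ is at most $m\beta\ln3$. Hence

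$$I(\Theta^1;\vec x,\vec z,\sigma)\le I(\Theta^1;\vec z)+m\beta\ln3\le4m\beta.$$

Let $\Theta^2$ be a replica of $\Theta^1$ given $(\vec x,\vec z,\sigma)$. Then

$$g^1=g^2\ \text{ on }\vec x,\qquad I(\Theta^1;\vec x,\Theta^2)\le4m\beta.\tag{5}$$

Now take $r$ copies $(\Theta^1_j,\Theta^2_j)$ of this pair, conditionally independent given $\vec x$. The function $G=\sum_j(g^1_j-g^2_j)$ vanishes on $\vec x$, so $t_G$ and $t_{-G}$ are both consistent.

Let $B_j$ be the union of the $2r-1$ supports other than $D^1_j$. Then $\mu(B_j)\le a^{-1/2}$. Given $\vec x$, the other pairs are independent of the $j$-th, so adjoining them does not increase the information in (5). By (4),

$$\mathbf E\,\omega^1_j(B_j)\le\frac{1+(\gamma/8)\ln a}{\frac12\ln a}\le\frac\gamma2.$$

The sets $D^1_j\setminus B_j$ are disjoint, and $G=\pm1$ on them. By (S1) and (S2),

$$\mathbf E\,\mu(G\ne0)\ge r\gamma\beta\Big(\gamma-\frac\gamma2\Big)=\frac{\gamma^3\ln a}{64a}.$$

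One of $t_G,t_{-G}$ has error at least $\mu(G\ne0)/2$. $\square$

**Proof of (b).** Put $\Lambda=\ln(1/\varepsilon)$, $\beta=\varepsilon/r$ and $\tau=\sqrt{\gamma\Lambda/(16a\varepsilon)}\le1$. Choose $\varepsilon_0$ so that $\Lambda\ge16/\gamma$. Multiply $g$ by an independent fair sign, which preserves (S1)–(S3). Let $\Theta^0$ now be a list of $r$ independent pairs, independent of $\vec x$. Let $A^0$ be the error set of $t_G$ for $G=\sum_jg^0_j$. Then $\mu(A^0)\le\varepsilon$.

Form $\vec z$ by replacing each $x_i\in A^0$, independently with probability $\tau$, with a fresh point from $\mu(\cdot\mid X\setminus A^0)$. Given $\Theta^0$, the law of $z_i$ has $\chi^2$-divergence $\tau^2\mu(A^0)/(1-\mu(A^0))$ from $\mu$. Since $\mathrm{KL}\le\chi^2$,

$$I(\Theta^0;\vec z)\le2m\tau^2\varepsilon=\gamma rk\Lambda/8.$$

Let $\Theta^1$ be a replica of $\Theta^0$ given $\vec z$, with corresponding hypothesis $h$ and error set $A^1$.

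The expected number of $z_i$ in $A^1$ is $(1-\tau)m\,\mathbf E\mu(A^1)$. Let $K$ be the number of replaced points. Given $\Theta^0,\Theta^1,\vec z$ and the replaced positions, the original points at these positions have law $\mu(\cdot\mid A^0)$. Also $\mathbf E|K-m\tau\mu(A^0)|\le\sqrt{m\tau\varepsilon}$, because $K$ is binomial given $\Theta^0$. So the expected number of these original points in $A^1$ is at most $m\tau\,\mathbf E\mu(A^0\cap A^1)+\sqrt{m\tau\varepsilon}$. It follows that

$$\mathbf E[\epsilon_h-\epsilon_{h,\vec x}]\ge\tau\,\mathbf E\mu(A^1\setminus A^0)-\sqrt{\tau\varepsilon/m}.\tag{6}$$

Write $\Theta^1_j=(g_j,\omega_j)$, with support $D_j$. Let $E_j\subset D_j$ be the error set of $t_{g_j}$, and put $B_j=\bigcup_{i\ne j}D_i$. The fair sign gives $\mathbf E\omega_j(E_j)\ge\gamma/2$. The $\Theta^1_j$ are independent, so

$$\sum_jI(\Theta^1_j;\Theta^0)\le I(\Theta^1;\Theta^0)\le\gamma rk\Lambda/8.$$

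Applying (4) separately to $A^0$ and to $B_j$ gives

$$\sum_j\mathbf E\,\omega_j(A^0\cup B_j)\le r\Big(\frac2\Lambda+\frac\gamma8\Big)\le\frac{r\gamma}4.$$

The sets $E_j\setminus(A^0\cup B_j)$ are disjoint subsets of $A^1\setminus A^0$. By (S1), $\mathbf E\mu(A^1\setminus A^0)\ge\gamma^2\varepsilon/4$. Finally, $m\tau\varepsilon\ge a\tau\varepsilon\ge\sqrt\gamma\,\Lambda/4$. For small enough $\varepsilon_0$ the right side of (6) is therefore at least $\gamma^2\tau\varepsilon/8$, as required. $\square$

## 3 Main results

Call a distribution on $\mathbf R^n$ *continuous* if every affine hyperplane has measure zero. This includes all distributions with a density. It also includes all non-atomic distributions on the moment curve $\{(y,y^2,\dots,y^n)\}$.

Let $\theta$ be the indicator of $[0,\infty)$. We identify an input $x$ with $(1,x)\in\mathbf R^{n+1}$, so that a threshold unit is $h_u(x)=\theta(\langle u,x\rangle)$. Networks with one hidden layer of $H$ units form the class

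$$\mathcal N(n,H)=\Big\{\theta\Big(b_0+\sum_{i=1}^Hb_ih_{u_i}\Big):\ b_i\in\mathbf R,\ u_i\in\mathbf R^{n+1}\Big\}.$$

### 3.1 VC-bounds

We first record the upper bounds to be matched. Below, $C$ denotes an absolute constant. If $\mathcal H$ has at most $\Pi$ dichotomies on any $2m$ points, then $\epsilon_0^{wc}(m)\le C(1+\ln\Pi)/m$ [6]. Take $\mathcal H=\mathcal N(n,H)$ and $m=\alpha nH$ with $\alpha\ge1$. Sauer's lemma, applied unit by unit, gives

$$\Pi\le\Big(\frac{2em}{n+1}\Big)^{(n+1)H}\Big(\frac{2em}{H+1}\Big)^{H+1}.$$

Hence, for every distribution,

$$\epsilon_0^{wc}(m)\le C\,\frac{1+\ln\alpha+\ln H}{\alpha}.\tag{7}$$

Along an ordered sample on the moment curve each unit changes value at most $n$ times. This is the observation behind (1). It gives $\Pi\le2(2e\alpha)^{nH}$, so for distributions on that curve

$$\epsilon_0^{wc}(m)\le C\,\frac{1+\ln\alpha}{\alpha}.\tag{8}$$

### 3.2 Cells of an arrangement

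A finite set $\mathcal X\subset\mathbf R^{n+1}$ is *generic* if any $n+1$ or fewer of its elements are linearly independent. Samples from a continuous distribution are almost surely generic. The great spheres $x^\perp$, $x\in\mathcal X$, divide the unit sphere $\mathbf S^n$ into open *cells*. For $N=|\mathcal X|\ge n\ge1$ there are at most $2(eN/n)^n$ cells [8]. Any $n$ elements *define* two antipodal *vertices*, the unit vectors orthogonal to them. For $N\ge n+1$ the closure $\bar P$ of a cell $P$ is, after central projection, a simple $n$-polytope. Let $f(P)$ count its non-empty faces, including $\bar P$ itself.

**Claim 1.** *A simple $n$-polytope with at most $N$ facets, $n\ge1$, has at most $2(2eN/n)^{n/2}$ vertices. The average codimension of its non-empty faces is at most $3n/4$.*

**Claim 2.** *For a generic set of $N\ge n+1$ elements, $\sum_Pf(P)^{7/6}\le2\cdot8^n\binom Nn$.*

**Claim 3.** *Let $\mathcal X$ be generic, with $N>n\ge1$ elements, and let $(N-n)/2\le M\le N-n$. Choose a vertex $v$ uniformly. Then choose uniformly an $M$-subset $S$ of the $N-n$ elements not defining $v$. Let $P$ be the cell of $S$ containing $v$, and let $V$ count the vertices of $\mathcal X$ in $\bar P$. Then $\mathbf E\ln V\le48n$.*

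Claim 1 follows Seidel's argument [17]. Claim 2 uses the deletion recursion of the zone theorem [9] and of Aronov, Matoušek and Sharir [2]. The latter bound the sum of squares of cell complexities in fixed dimension, with an extra power of $\ln N$. We need no logarithm and a constant $e^{O(n)}$, and we obtain both by lowering the exponent. Claim 3 uses Clarkson–Shor sampling [7].

**Proof of Claim 1.** Fix a generic linear height function. A vertex with $i$ ascending edges is the lowest point of exactly $2^i$ faces, one for each subset of these edges. Their average dimension is $i/2$. It is likewise the highest point of $2^{n-i}$ faces.

Every vertex is thus the lowest or highest point of a face of codimension at most $n/2$. There are at most $\sum_{j\le n/2}\binom Nj\le(2eN/n)^{n/2}$ such faces, which proves the first statement. For the second, count each face at both its lowest and its highest vertex, and use

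$$\tfrac i2\,2^i+\tfrac{n-i}2\,2^{n-i}\ge\tfrac n4\,(2^i+2^{n-i}).\qquad\square$$

**Proof of Claim 2.** Put $p=7/6$ and use induction on $N$. If $n=0$, the sum equals $2$. If $n\ge1$ and $N=n+1$, the cells are $2^{n+1}$ simplices, and the sum is at most $2^{13(n+1)/6}\le2^{3n+2}$. Both cases satisfy the bound.

Let $n\ge1$ and $N\ge n+2$. For $x\in\mathcal X$, let $f_x(P)$ count the faces of $P$ contained in $x^\perp$. No vertex of $\mathcal X\setminus\{x\}$ lies on $x^\perp$. A cell of $\mathcal X\setminus\{x\}$ is therefore either a cell of $\mathcal X$ with $f_x=0$, or is split by $x^\perp$ into two cells $P^\pm$.

In the second case, suppose it has $\phi^\pm$ faces strictly on either side of $x^\perp$ and $\phi^0$ faces crossing it. Its slice by $x^\perp$ has $\phi^0$ faces, and $f(P^\pm)-f_x(P^\pm)=\phi^\pm+\phi^0$. By convexity,

$$(\phi^++\phi^0)^p+(\phi^-+\phi^0)^p\le(\phi^++\phi^-+\phi^0)^p+(\phi^0)^p.$$

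The slices are the cells of a generic arrangement of $N-1$ great spheres in $\mathbf S^{n-1}$. Summing and using the induction hypothesis twice,

$$\sum_P(f(P)-f_x(P))^p\le2\cdot8^n\Big[\binom{N-1}n+\frac18\binom{N-1}{n-1}\Big]=2\cdot8^n\binom Nn\Big(1-\frac{7n}{8N}\Big).$$

A face of codimension $j$ lies on exactly $j$ of the great spheres, so Claim 1 gives $\sum_xf_x(P)\le\frac{3n}4f(P)$. By Jensen's inequality, the average over $x$ of the left side is at least

$$\Big(1-\frac{3n}{4N}\Big)^p\sum_Pf(P)^p\ge\Big(1-\frac{7n}{8N}\Big)\sum_Pf(P)^p.\qquad\square$$

**Proof of Claim 3.** Say that $x$ *separates* $v$ and $v'$ if $\langle v,x\rangle\langle v',x\rangle<0$. Let $N_\ell(v)$ count the vertices of $\mathcal X$ separated from $v$ by exactly $\ell$ elements. The set $S$ avoids $\ell$ such elements with probability at most $2^{-\ell}$. By concavity and subadditivity of the sixth root,

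$$\mathbf E\,V^{1/6}\le\sum_{\ell\ge0}2^{-\ell/6}\,\mathbf E\,N_\ell(v)^{1/6}.\tag{9}$$

For $R\subset\mathcal X$ and a vertex $v$ of $R$, let $\Gamma_R(v)$ count the vertices of $R$ which no element of $R$ separates from $v$. If $|R|>n$, any such vertex $v'$ shares a closed cell of $R$ with $v$: take one containing the direction of $v+v'$. Hence $\Gamma_R(v)^{1/6}\le\sum f(P')^{1/6}$, summed over the cells $P'$ of $R$ having $v$ as a vertex. Claim 2 gives

$$\sum_{v\text{ vertex of }R}\Gamma_R(v)^{1/6}\le2\cdot8^n\binom{|R|}n.\tag{10}$$

This also holds for $|R|=n$, when there are two vertices, and for $|R|<n$, when there are none.

Put each element into $R$ independently with probability $\rho=1/20$. Fix a vertex $v$ of $\mathcal X$. Let $Z$ count those of its $N_\ell(v)$ vertices $v'$ for which $R$ contains all elements defining $v$ or $v'$, and no separating element. Since $Z\le N_\ell(v)$,

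$$\mathbf E\,Z^{1/6}\ge N_\ell(v)^{-5/6}\,\mathbf EZ\ge\rho^{2n}(1-\rho)^\ell N_\ell(v)^{1/6}$$

whenever $N_\ell(v)>0$. Moreover $Z\le\Gamma_R(v)$ if $v$ is a vertex of $R$, and $Z=0$ otherwise. There are $2\binom Nn$ vertices $v$, and $\mathbf E\binom{|R|}n=\rho^n\binom Nn$. Taking expectations in (10) gives, for uniform $v$,

$$\mathbf E\,N_\ell(v)^{1/6}\le160^n(20/19)^\ell.$$

Now (9) yields $\mathbf EV^{1/6}\le17\cdot160^n$. So $\mathbf E\ln V\le6\ln(17\cdot160^n)\le48n$. $\square$

### 3.3 Differences of two threshold units

**Claim 4.** *There is an absolute constant $\gamma>0$ such that, for every $n\ge1$ and every continuous $\mu$ on $\mathbf R^n$, the class $\{h_u-h_{u'}\}$ is $(\lceil n/2\rceil,\gamma)$-spread.*

**Proof.** Put $q=\lfloor n/2\rfloor$ and $k=n-q$. We shall fix a small absolute constant $\delta$, with $1/\delta$ an integer, and then a large absolute constant $Q$. Given $0<\beta\le1/2$, set $M=\lceil Qn/\beta\rceil\ge n+1$ and $L=\ln(M/n)$.

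Draw $y_1,\dots,y_n$ from $\mu$, and let $v$ be one of the two vertices they define, chosen by a fair coin. Independently draw a sample $S$ of size $M$, and let $P$ be its cell containing $v$. Put

$$U=(S,P),\qquad T=(U,y_1,\dots,y_q).$$

Let $\xi$ be the conditional law of $(y_{q+1},\dots,y_n)$ given $T$. By symmetry its $k$ marginals equal a common measure $\pi$. Let $u,u'$ be two replicas of $v$ given $T$, and put $D=\{h_u\ne h_{u'}\}$. Our pair will be a truncation of $(h_u-h_{u'},\pi|_D)$.

*Step 1: the points $y_{q+1},\dots,y_n$ have limited dependence given $T$.* We show that

$$\mathbf E\,\mathrm{KL}(\xi\|\pi^k)\le149n.\tag{11}$$

Conditioning on some coordinates to decorrelate the others is a known device; see [4] and its references. Claim 3 makes the bound independent of $M$.

Put $I_j=I(y_1,\dots,y_j;U)$. Counting the cells of $S$ gives

$$I_n\le nL+2n.$$

By independence and symmetry of the $y_j$, the increments $I_{j+1}-I_j=I(y_n;U,y_1,\dots,y_j)$ are non-decreasing in $j$. They are finite, so $\pi\ll\mu$ almost surely. For $n=1$ the left side of (11) is zero. Assume then that $n\ge2$, so that $n/q\le3$.

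To bound $I_q$ from below, place $y_1,\dots,y_q$, in order, at a uniformly random $q$-set $J$ of positions in a list $\vec z$ of length $M$. Fill the other positions with fresh points from $\mu$. Given $J$, the law of $(\vec z,U)$ has relative entropy $I_q$ from $\mu^M\otimes\mathrm{law}(U)$. By (2), $I(J;\vec z,U)\le I_q$.

Let $\mathcal X$ consist of the points of $S$ and $\vec z$ together with $y_{q+1},\dots,y_n$. Given this unordered set, $(v,S)$ is distributed as in Claim 3, with $N-n=2M-q$.

Given $(\vec z,U)$, the set $J$ is one of the $q$-sets of positions whose great spheres have a common point in $\bar P$. For each such set, the common intersection with $\bar P$ is a polytope. Any vertex of it is a vertex of $\mathcal X$ in $\bar P$, and has those $q$ points among its $n$ defining elements. There are thus at most $2^nV$ possibilities for $J$. By Claim 3,

$$I_q\ge\ln\binom Mq-\mathbf E\ln(2^nV)\ge qL-49n.$$

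Now use $\mathrm{KL}(\xi\|\pi^k)=\mathrm{KL}(\xi\|\mu^k)-k\,\mathrm{KL}(\pi\|\mu)$ and $I_{q+1}-I_q\ge I_q/q$:

$$\mathbf E\,\mathrm{KL}(\xi\|\pi^k)=I_n-I_q-k(I_{q+1}-I_q)\le I_n-\frac nqI_q\le149n.$$

*Step 2: $\mathbf E\,\pi(D)\ge\delta/2$.* Fix $T$ and $u$. Both $u$ and $u'$ lie on the $k$-sphere $\Sigma$ orthogonal to $y_1,\dots,y_q$. Let $\mathcal A$ be the set of $k$-tuples which define on $\Sigma$ a vertex $v'$ with $\pi(h_{v'}\ne h_u)\le\delta$.

Draw $k/\delta$ points from $\pi$. Since $\pi\ll\mu$, they almost surely induce a generic arrangement on $\Sigma$, with $u$ inside a cell. There are at least $\delta^{-k}$ subsets of size $k$. Each defines a vertex of that cell with probability at least

$$\pi^k(\mathcal A)(1-\delta)^{k/\delta-k}\ge\pi^k(\mathcal A)\,e^{-k}.$$

By Claim 1 the cell has at most $2(2e/\delta)^{k/2}$ vertices. Therefore

$$\pi^k(\mathcal A)\le2(2e^3\delta)^{k/2}\le(161\delta)^{k/2}.$$

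Take $\delta<1/161$. Applying (3) to a multiple of the indicator of $\mathcal A$ gives

$$\xi(\mathcal A)\cdot\frac k2\ln\frac1{161\delta}\le\mathrm{KL}(\xi\|\pi^k)+\ln2.$$

Given $T$ and $u$, the replica $u'$ is distributed as a vertex defined by a tuple with law $\xi$. Using (11) and $k\ge n/2$,

$$\Pr[\pi(D)\le\delta]\le\frac{600}{\ln(1/(161\delta))}.$$

Fix $\delta$ so that this is at most $1/2$.

*Step 3: $\mathbf E\,\mu(D)\le4n/M$.* This is the leave-one-out argument for the optimal hyperplane [18]. Label points by $\pm1$ according to $h_v$. Let $\hat u$ be the vector of least norm which classifies $S$ correctly with margin at least $1$. It is a function of $U$.

For $M+1$ labelled points, the optimality conditions and Carathéodory's theorem show that the corresponding minimiser is determined by at most $n+1$ of them. Deleting any other point leaves it unchanged. Since $v$ is independent of $S$, symmetry gives

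$$\mathbf E\,\mu(h_{\hat u}\ne h_v)\le\frac{n+1}{M+1}\le\frac{2n}M.$$

Both $(u,U)$ and $(u',U)$ have the law of $(v,U)$. The triangle inequality completes the step.

*Step 4: most of $\pi$ has density at most $QM/n$.* Let $F(T)=\{d\pi/d\mu>QM/n\}$, so that $\mu(F(T))\le n/(QM)$. Put $i=\lceil\delta k/16\rceil$.

Choose $i$ of the points $y_{q+1},\dots,y_n$, and condition on $S$ and the other $n-i$ points. Then $v$ lies on a fixed $i$-sphere, which meets at most $2(eM/i)^i$ cells of $S$. So $T$ has at most this many possible values. For each fixed value $T'$, the chosen points all fall in $F(T')$ with probability at most $(n/(QM))^i$. Thus the probability that at least $i$ of $y_{q+1},\dots,y_n$ lie in $F(T)$ is at most

$$\binom ki\cdot2\Big(\frac{eM}i\Big)^i\Big(\frac n{QM}\Big)^i\le2\Big(\frac{e^2n^2}{Qi^2}\Big)^i.$$

Since $n/i\le32/\delta$, we can fix $Q\ge32/\delta$ so that this is at most $\delta/16$. The expected fraction of $y_{q+1},\dots,y_n$ in $F(T)$ equals $\mathbf E\pi(F(T))$, and so

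$$\mathbf E\,\pi(F(T))\le\frac{i-1}k+\frac\delta{16}\le\frac\delta8.$$

*Step 5: truncation.* If $\mu(D)\le\beta$, put $g=h_u-h_{u'}$ and $\omega=\pi|_{D\setminus F(T)}$. Otherwise put $g=0$ and $\omega=0$. By Step 3, the second case has probability at most $4/Q\le\delta/8$.

We always have $\omega\le(QM/n)\mu\le(2Q^2/\beta)\mu$. The expected mass of $\omega$ is at least $\delta/2-\delta/8-\delta/8=\delta/4$. So (S1) and (S2) hold with $\gamma=\min(\delta/4,\,1/(2Q^2))$. Finally $\omega\le\pi$, and Jensen's inequality conditional on $T$ gives (S3):

$$\mathbf E\,e^{\eta k\pi(B)}\le\mathbf E\exp\Big(\eta\sum_{j>q}\mathbf 1_B(y_j)\Big)\le(1+e^\eta\mu(B))^k\le\exp(ke^\eta\mu(B)).\qquad\square$$

### 3.4 Consequences for the multilayer perceptron

**Theorem 2.** *There are absolute constants $c,\varepsilon_0>0$ such that the following holds. Let $n\ge1$, let $\mu$ be any continuous distribution on $\mathbf R^n$, and let $\mathcal H=\mathcal N(n,H)$. Let $s\le H$, $t\in\mathcal N(n,H-s)$ and $\alpha=m/(ns)$.*

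*(a) If $s\ge4$ and $\alpha\ge1$, then*

$$\epsilon_0^{wc}(m)\ge c\,\frac{1+\ln\alpha}\alpha.$$

*(b) If $s\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\alpha\ge\varepsilon^{-1}\ln(1/\varepsilon)$, then*

$$\Delta_\varepsilon(m)\ge c\,\sqrt{\frac{\varepsilon\ln(1/\varepsilon)}\alpha}.$$

**Proof.** Write $t=\theta(\Phi)$, where $\Phi$ is a constant plus a linear combination of $H-s$ units. For integer valued $G$ and $K>\sup|\Phi|$ we have $t_G=\theta(\Phi+KG)$. Hence $t_G\in\mathcal H$ whenever $G$ is a sum of at most $s/2$ differences of two units.

Apply Claim 4 and Theorem 1 with $k=\lceil n/2\rceil$. Take $r=\lfloor s/4\rfloor$ for (a) and $r=\lfloor s/2\rfloor$ for (b). In both cases $\alpha\le m/(rk)\le14\alpha$. $\square$

The same proof covers the class of [12], which allows arbitrary further layers. The target may then be any Boolean function of $H-s$ first layer units, since $t_G$ is a Boolean function of $H$ units.

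**Corollary 3.** *Let $\mathcal H=\mathcal N(n,H)$ with $H\ge4$, and let the target use at most $\min(H-4,H/2)$ hidden units. Let $m=\alpha nH$ with $\alpha\ge1$. Then for every continuous $\mu$,*

$$c\,\frac{1+\ln\alpha}\alpha\ \le\ \epsilon_0^{wc}(m)\ \le\ C\,\frac{1+\ln\alpha+\ln H}\alpha,$$

*with absolute constants $c,C>0$. Distributions on the moment curve attain the lower bound up to an absolute factor. If $m\ge nH^2$, the two sides agree up to an absolute factor.*

**Proof.** Theorem 2(a) applies with $\max(4,H/2)\le s\le H$. The upper bounds are (7) and (8). If $m\ge nH^2$, then $\ln H\le\ln\alpha$. $\square$

The constants are uniform, so the lower bound passes to the thermodynamic limit of [12] for every sequence of continuous distributions and of widths $H\ge4$. For a constant target, (1) can therefore be improved by at most a constant factor. For bounded $H$, Theorem 2(b) also has the right order. Indeed, $\Delta_\varepsilon(m)=O(\sqrt{\varepsilon\ln(1/\varepsilon)\,d/m})$ for $\varepsilon\le1/2$ and VC-dimension $d$ [13], and here $d=O(n)$.

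Our constant $c$ is very small, and we do not determine the best one. The four spare units in Theorem 2(a) cannot be reduced to one: for $n=H=1$ and a constant target, the learning curve is at most $2/(m+1)$. Whether two or three suffice for consistent learning is left open.

## Footnotes

¹ All random objects take values in standard Borel spaces, and functions of them are assumed jointly measurable. In Section 3 they are finite lists of vectors, sign patterns and finite Borel measures on $\mathbf R^n$. Properties of conditional laws are meant almost surely.
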